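\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bb}[1]{{\mathbf{#1}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cp}{\mathbb{C}^+}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Limiting Spectrum and Synchronous Equivalents of a Wishart-Type Random Matrix with Switching Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a large random matrix $\bb H$ with $\beta$ columns per row, in which each column has a bounded random power and is switched on or off, with equal probabilities, at an independent uniform time. This is the channel matrix of one-shot asynchronous CDMA. Its spectrum has been approximated by scattering the zeros of each column, which gives the spectrum of a synchronous system. In this paper, we ask whether some synchronous system reproduces the limiting spectrum of $\bb H\bb H^\dag$ exactly. We first solve Girko's equation for this profile and obtain the R-transform in closed form. For equal powers, a synchronous equivalent exists if and only if $\beta\leq3$, and its power distribution is found explicitly. For $\beta\leq1$, an equivalent exists whenever all powers lie within a factor two of each other, and the factor two is sharp. Uniform scattering is shown to underestimate every moment from the fourth on, by a factor that grows exponentially with the order. As an application, the functional equation of Kiran and Tse for the MMSE receiver is reduced, for uniform delays, to one explicit scalar equation.
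\end{abstract}

\begin{IEEEkeywords}
Random matrix, variance profile, asynchronous CDMA, R-transform, compound free Poisson law, free infinite divisibility.
\end{IEEEkeywords}

\section{Introduction}

In the vector channel $\bb y=\bb H\bb x+\bb w$, with an $N\times K$ random matrix $\bb H$ and white noise $\bb w$, many performance measures are determined by the asymptotic eigenvalue distribution (AED) of $\bb H\bb H^\dag$ as $K,N\to\infty$ with $K/N\to\beta$. In synchronous code division multiple access (CDMA), the variance of the entries is constant along each column. The AED is then a compound free Poisson law, described by a scalar equation to which every user contributes one additive term \cite{mp,tsehanly}. Suppose instead that the users are symbol-asynchronous and that the receiver observes one symbol interval. Each interfering symbol then fills only an initial or a final part of its column, and the scalar equation is replaced by an equation for an unknown function \cite{kiran}.

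Hwang \cite{hwang} modeled this one-shot system by a variance profile whose columns are switching processes, and expressed the asymptotic eigenvalue moments (AEM) as sums of multiple integrals over noncrossing partitions. To avoid the integrals, he substituted a Bernoulli profile, in which a uniformly distributed fraction $P$ of each column is occupied at random positions. In his computations up to order eight, the substitute moments were slightly too small, by less than two percent.

The uniform law is only one possible choice for $P$, and every Bernoulli profile has the AED of a synchronous system. This suggests a question that does not seem to have been raised. \textit{Can the substitution be made exact, by another law for $P$ or by any synchronous system at all?} We obtain the following results for uniform switching times and bounded powers independent of them.
\begin{itemize}
\item The inverse of the Cauchy transform of the AED is the logarithmic derivative of an explicit one-dimensional integral (Theorem~\ref{th:R}). This holds more generally when each column jumps between two arbitrary random levels.

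\item With uniform $P$, the Bernoulli moments are too small at every order $m\geq4$, and their ratio to the true moments tends to zero exponentially (Theorem~\ref{th:compare}).

\item For equal powers and $\beta\leq3$, an explicit law for $P$ makes the substitution exact. For equal powers and $\beta>3$, no synchronous system has the right AED (Theorem~\ref{th:equal}).

\item For $\beta\leq1$, a synchronous equivalent exists for every power distribution whose range is within a factor two (3~dB). It exists for no two-point distribution with a larger ratio (Theorem~\ref{th:unequal}).
\end{itemize}

We now compare these results with earlier work. Kiran and Tse \cite{kiran} derived from Girko's theorem \cite{girko} the functional equation for the output signal-to-interference-plus-noise ratio (SINR) of the one-shot minimum mean-square-error (MMSE) receiver. For symmetric delay distributions they gave a scalar lower bound, which for uniform delays is the SINR of the Bernoulli substitute. Here the equation is solved exactly for uniform delays, and the bound is seen to be off by an unbounded factor at $\beta=1$ with equal powers. An algorithm for arbitrary finite windows is given in \cite{cdm}. Equivalences between asynchronous and synchronous CDMA are known when the window length tends to infinity \cite{mv,hwang06}; see also \cite{cmd}. That limit removes the truncated symbols, which are the whole subject of this paper.

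Explicit limit laws are known for triangular and trapezoidal matrices \cite{dh,cheliotis}. Our first step, differentiation in the row variable, is the usual way of treating the triangular case. Recently, Bisi, Cunden, Hartarsky and Wagner \cite{bchw} found a scalar equation for matrices with identically distributed entries on a dilated Young diagram, and determined which diagrams share a limit law. In these models the supports of the columns are nested and the nonzero variances are equal. The switching profile consists of two opposite staircases with random column powers, so it has neither property.

The model and the transforms are set up in Section~II. Section~III gives the closed form and the comparison of moments, and Section~IV treats the existence of a synchronous equivalent. Section~V applies the closed form to CDMA, and Section~VI concludes. All proofs are in the appendices.

\section{Preliminaries}

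Let $\bb S$ be an $N\times K$ matrix such that the variables $\sqrt N S_{i,j}$ are independent and identically distributed (i.i.d.), with a fixed law of mean zero, variance one and finite moments of all orders. Let $H_{i,j}=\sqrt{V(i,j)}\,S_{i,j}$, where $V$ is independent of $\bb S$. Throughout, $K/N\to\beta\in(0,\infty)$ and
$$
\alpha:=\beta/2 .
$$
The open upper half-plane is $\Cp$, and $x^+=\max(x,0)$.

\begin{definition}[Two-Level and Switching Profiles]
Let $(A,B)$ be a pair of bounded nonnegative random variables, and let $T$ be uniform on $[0,1]$ and independent of the pair. Put $v(x)=A$ for $x\leq T$ and $v(x)=B$ for $x>T$. The two-level profile is $V(i,j)=v_j(i/N)$, where the $v_j$ are independent copies of $v$.

Let $M>0$ be a bounded random variable, called the power, with essential supremum $L$. The switching profile of \cite{hwang} is the case in which $(A,B)$ is $(M,0)$ or $(0,M)$ according to an independent fair coin.\footnote{In \cite{hwang} one column, that of the desired user, has constant variance. A single column does not affect the AED.}\hfill{\small$\blacksquare$}
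\end{definition}

By the moment method \cite[Theorem~4]{hwang}, the empirical eigenvalue distribution of $\bb H\bb H^\dag$ converges almost surely to a compactly supported law $\mu$. We write its moments in terms of trees, using the fact that the blocks of a noncrossing partition and of its Kreweras complement form the two vertex classes of a rooted plane tree.

Given such a tree $\tau$, attach the label $x$ to the root, independent uniform labels in $[0,1]$ to the other vertices of even depth, and independent copies of $v$ to the $n(\tau)$ vertices of odd depth. With $X_i$ denoting the label of the even vertex $i$,
\begin{equation}\label{eq:tree}
\mu_m=\sum_{|\tau|=m}\int_0^1 t_\tau(x)\dd x,\qquad
t_\tau(x)=\beta^{n(\tau)}\,\E\Bigl\{\prod_{\text{edges }(i,j)}v_j(X_i)\Bigr\},
\end{equation}
where $|\tau|$ is the number of edges. The limit is the same for any sequence of uniformly bounded triples $(A_j,B_j,T_j)$, independent of $\bb S$, whose empirical distribution converges to the law of $(A,B,T)$.

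For large $|z|$, let $g(x)=\sum_\tau t_\tau(x)z^{-|\tau|-1}$. Decomposing the trees at the root gives Girko's equation
\begin{equation}\label{eq:girko}
\frac1{g(x)}=z-\beta\,\E\left\{\frac{v(x)}{1-\int_0^1v(y)g(y)\dd y}\right\},\qquad
G(z):=\int\frac{\mathrm{d}\mu(\lambda)}{z-\lambda}=\int_0^1g(x)\dd x .
\end{equation}

\begin{definition}[R-Transform \cite{ns}]
The R-transform $R(s)=\sum_{n\geq1}\kappa_ns^{n-1}$ of $\mu$ is defined near zero by $G(1/s+R(s))=s$. Its coefficients are the free cumulants. The law $\mu$ is freely infinitely divisible if $R/n$ is the R-transform of a probability measure for every $n\geq1$.\hfill{\small$\blacksquare$}
\end{definition}

We use two standard facts \cite[Lectures 13 and 16]{ns}. First, a compactly supported law is freely infinitely divisible if and only if $R$ continues analytically to $\Cp$ with $\im R\geq0$. Second, Lagrange inversion gives
\begin{equation}\label{eq:lagrange}
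\mu_m=\frac1{m+1}[s^m]\,(1+sR(s))^{m+1},
\end{equation}
where $[s^m]$ extracts the coefficient of $s^m$.

\begin{definition}[Synchronous Equivalent]
We say that $\mu$ has a synchronous equivalent if
\begin{equation}\label{eq:sync}
R(s)=\int\frac{t}{1-ts}\dd\rho(t)
\end{equation}
for a finite positive measure $\rho$ with compact support in $[0,\infty)$.\hfill{\small$\blacksquare$}
\end{definition}

By \cite{mp}, this says that $\mu$ is the AED of a synchronous system whose load is the mass of $\rho$ and whose power distribution is $\rho$ normalized. Such a law is freely infinitely divisible. The load is not required to equal $\beta$.

\begin{definition}[Bernoulli Profile \cite{hwang}]
Let $P\in[0,1]$ be a random variable independent of $M$. Each column receives an independent copy of $(M,P)$. Given this copy, its variances $V(i,j)$ are i.i.d., equal to $M$ with probability $P$ and to zero otherwise.\hfill{\small$\blacksquare$}
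\end{definition}

The Bernoulli profile has free cumulants $\beta\,\E\{(MP)^n\}$ \cite[Theorem~6]{hwang}. Thus it satisfies (\ref{eq:sync}) with $\rho$ equal to $\beta$ times the law of $MP$. When $P$ is uniform, we denote its AEM and its R-transform by $\bar\mu_m$ and $\bar R$.

\section{The Limiting Spectrum in Closed Form}

\begin{theorem}\label{th:R}
For a two-level profile, define near the origin
$$
\Psi(p,q)=-\beta\,\E\{\log(1-Ap-Bq)\},\qquad Q(s)=\int_0^se^{\Psi(w,s-w)}\dd w .
$$
Then
\begin{equation}\label{eq:R}
\frac1s+R(s)=\frac{Q'(s)}{Q(s)} .
\end{equation}
In particular, for the switching profile,
\begin{equation}\label{eq:Q}
Q(s)=\int_0^sF(w)F(s-w)\dd w,\qquad F(w)=\exp\bigl(-\alpha\,\E\{\log(1-Mw)\}\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:R}.
\end{IEEEproof}

The choice $A=B$ recovers (\ref{eq:sync}). The choice $(A,B)=(1,0)$ with $\beta=1$ gives $Q(s)=-\log(1-s)$, which corresponds to the law of Dykema and Haagerup \cite{dh}. From now on, $\mu$ is the AED of the switching profile.

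Theorem~\ref{th:R} eliminates the multiple integrals from the formula for $\mu_m$ in \cite[Theorem~5]{hwang}. Writing $F(w)=\sum_nf_nw^n$, we have $f_0=1$ and
$$
nf_n=\alpha\sum_{k=1}^n\E\{M^k\}f_{n-k},\qquad
Q(s)=\sum_{j,k\geq0}\frac{j!\,k!}{(j+k+1)!}f_jf_k\,s^{j+k+1}.
$$
Equations (\ref{eq:R}) and (\ref{eq:lagrange}) then give $\mu_m$ in $O(m^2)$ arithmetic operations.

The theorem also shows what uniform scattering does. Let $U$ be uniform on $[0,1]$, and put $\psi(s,u)=\log F(su)+\log F(s(1-u))$. Then
\begin{equation}\label{eq:jensen}
\int_0^sR(w)\dd w=\log\E\{e^{\psi(s,U)}\},\qquad \int_0^s\bar R(w)\dd w=\E\{\psi(s,U)\}.
\end{equation}
The approximation therefore amounts to exchanging a logarithm and an average. The next theorem proves the inequality observed numerically in \cite{hwang}, and shows that the small errors found there do not persist at high orders.

\begin{theorem}\label{th:compare}
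For every $\beta>0$ and every bounded power $M>0$, we have $\mu_m=\bar\mu_m$ for $m\leq3$ and $\mu_m>\bar\mu_m$ for $m\geq4$. Moreover,
$$
\lim_{m\to\infty}(\mu_m/\bar\mu_m)^{1/m}>1 .
$$
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:compare}.
\end{IEEEproof}

\section{Existence of a Synchronous Equivalent}

\subsection{Equal Powers}

Let $M=1$. The substitution $w=s/2+(1-s/2)u$ in (\ref{eq:Q}) gives
\begin{equation}\label{eq:Y}
Q(s)=2\Bigl(1-\frac s2\Bigr)^{1-2\alpha}\,Y\Bigl(\frac s{2-s}\Bigr),\qquad Y(r)=\int_0^r(1-u^2)^{-\alpha}\dd u .
\end{equation}
For real $r$ with $|r|>1$, the symbol $Y(r)$ denotes the boundary value from $\Cp$.

\begin{theorem}\label{th:equal}
For the switching profile with $M=1$, the following are equivalent.
\begin{enumerate}
\item $\beta\leq3$.
\item For some $P\in[0,1]$, the Bernoulli profile with the same $\beta$ and $M$ has AED $\mu$.
\item $\mu$ has a synchronous equivalent.
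\item $\mu$ is freely infinitely divisible.
\end{enumerate}
When they hold, the law of $P$ is unique. It consists of the atoms
\begin{equation}\label{eq:atoms}
\Pr\{P=\tfrac12\}=\frac{(\beta-1)^+}{\beta},\qquad \Pr\{P=0\}=\Pr\{P=1\}=\frac{(\beta-2)^+}{2\beta}
\end{equation}
and, if $\beta<3$, of the density
\begin{equation}\label{eq:density}
p(t)=\frac{\sqrt\pi}{2\,\Gamma(1+\alpha)\,\Gamma(\frac32-\alpha)}\cdot\frac{y^{2\alpha-2}(1-y^2)^{-\alpha}}{|Y(1/y)|^2},\qquad y=|2t-1|\in(0,1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:equal}.
\end{IEEEproof}

As $\beta\to0$, the density (\ref{eq:density}) tends to one, so the uniform law of \cite{hwang} is the light-load limit of the exact law. At $\beta=2$, half of the mass sits at $1/2$, and the rest has density
$$
p(t)=\frac{1}{2t(1-t)\bigl(\pi^2+\log^2\frac t{1-t}\bigr)} .
$$
At $\beta=3$ the density has disappeared, and $P$ takes the values $0,\frac12,1$ with the weights $\frac16,\frac23,\frac16$ of Simpson's rule. In this case
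$$
Q(s)=\frac{s}{(1-s/2)^2\sqrt{1-s}},\qquad R(s)=\frac1{1-s/2}+\frac{1}{2(1-s)} .
$$
Thus $3N/2$ asynchronous users of unit power, seen through a one-symbol window, produce the same AED as $2N$ synchronous users of power $1/2$ together with $N/2$ of power one.

\subsection{Unequal Powers}

Unequal powers bring in a second obstruction, which persists at arbitrarily light load.

\begin{theorem}\label{th:unequal}
Consider the switching profile with a bounded power $M$.
\begin{enumerate}
\item If $\beta\leq1$ and $L/2\leq M\leq L$ almost surely, then $\mu$ has a synchronous equivalent, with load at most $\beta$ and powers in $[0,L]$.

\item If $\beta\leq2$ and $M$ takes exactly two positive values, whose ratio exceeds two, then $\mu$ is not freely infinitely divisible.

\item If $M$ is bounded away from zero and $4k-1<\beta<4k+1$ for an integer $k\geq1$, then $\mu$ is not freely infinitely divisible.
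\end{enumerate}
In cases 2) and 3), there is no synchronous equivalent.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:unequal}.
\end{IEEEproof}

Parts 1) and 2) show that, for each $\beta\leq1$, a factor two is exactly the largest range of powers that guarantees an equivalent. Part 3) shows that the failure just above $\beta=3$ occurs for every power distribution with a finite dynamic range.

\section{Application to One-Shot Asynchronous CDMA}

Consider a chip-synchronous system with spreading gain $N$ and $\alpha N$ interferers, having independent uniform delays and independent powers distributed as $M$. The observation window is one symbol of the desired user. Each interferer contributes two columns with complementary supports, so the interference matrix $\bb H$ has AED $\mu$ with $\beta=2\alpha$. For noise variance $\sigma^2$, put
$$
\eta=\int\frac{\mathrm{d}\mu(\lambda)}{\lambda+\sigma^2},\qquad {\cal I}=\int\log\Bigl(1+\frac\lambda{\sigma^2}\Bigr)\dd\mu(\lambda).
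$$
The limiting MMSE output SINR is $\eta$ times the power of the desired user \cite{kiran}. The quantity $\cal I$ is the mutual information per chip between the window and the symbols that overlap it, for complex Gaussian inputs.

\begin{theorem}\label{th:sinr}
Let $h(u)=\int_0^uF(-w)F(w-u)\dd w$, with $F$ as in (\ref{eq:Q}). For every $\sigma^2>0$, the number $\eta$ is the smallest positive root of $h'(\eta)=\sigma^2h(\eta)$, and
$$
{\cal I}=\sigma^2\eta-1-\log\bigl(\sigma^2h(\eta)\bigr).
$$
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:sinr}.
\end{IEEEproof}

For $M=1$ and $\beta=1,2,3$, the equation for $\eta$ is elementary:
$$
\sigma^2=\begin{cases}
\Bigl[(2+\eta)\sqrt{1+\eta}\,\arcsin\dfrac\eta{2+\eta}\Bigr]^{-1},&\beta=1,\\[3mm]
\dfrac1{(1+\eta)\log(1+\eta)}-\dfrac1{2+\eta},&\beta=2,\\[3mm]
\dfrac1\eta-\dfrac2{2+\eta}-\dfrac1{2(1+\eta)},&\beta=3.
\end{cases}
$$
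The lower bound $\bar\eta$ of \cite{kiran} solves $\sigma^2=1/\bar\eta-\bar R(-\bar\eta)$. For $M=1$ and $\beta=1$, this reads $\sigma^2=\bar\eta^{-2}\log(1+\bar\eta)$. Hence, in this case, as $\sigma\to0$,
$$
\eta\sim\Bigl(\frac2{\pi\sigma^2}\Bigr)^{2/3},\qquad \bar\eta\sim\frac{\sqrt{\log(1/\sigma)}}{\sigma}.
$$
The true SINR grows with exponent $2/3$ in the signal-to-noise ratio, while the bound has exponent $1/2$.

\section{Conclusions}

For a column that jumps once at an independent uniform time, Girko's equation has a first integral, and the R-transform of the AED is explicit. This allowed us to decide when the Bernoulli substitution of \cite{hwang} can be made exact for equal powers: it can if and only if there are at most three columns per row. With at most one column per row, a synchronous equivalent survives any spread of powers up to a factor two, and this factor cannot be enlarged.

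Theorem~\ref{th:unequal} does not classify all pairs of load and power distribution, and we do not claim that the restriction $\beta\leq1$ in its first part is optimal. The closed form relies on the uniform law of the switching time.

\appendices

\section{Proof of Theorem~\ref{th:R}}\label{app:R}

Fix a large real $z$, so that $1/z\leq g\leq2/z$. Put $W(x)=\int_0^xg(y)\dd y$ and $s=W(1)=G(z)$. Then $\int_0^1vg=AW(T)+B(s-W(T))$. Let $\Psi_1,\Psi_2$ be the partial derivatives of $\Psi$. Equation (\ref{eq:girko}) becomes
\begin{equation}\label{eq:g2}
\frac1{g(x)}=z-\int_x^1\Psi_1\bigl(W(t),s-W(t)\bigr)\dd t-\int_0^x\Psi_2\bigl(W(t),s-W(t)\bigr)\dd t .
\end{equation}
In particular, $g$ is continuously differentiable. Differentiating (\ref{eq:g2}) and multiplying by $g=W'$, we obtain
$$
-\frac{g'(x)}{g(x)}=W'(x)(\Psi_1-\Psi_2)=\frac{\mathrm d}{\mathrm dx}\Psi\bigl(W(x),s-W(x)\bigr).
$$
Hence $ge^{\Psi(W,s-W)}$ is constant in $x$. Its integral over $[0,1]$ is $Q(s)$, by the substitution $w=W(x)$. Therefore
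\begin{equation}\label{eq:first}
\frac1{g(x)}=\frac{e^{\Psi(W(x),s-W(x))}}{Q(s)} .
\end{equation}
Now set $x=1$ in (\ref{eq:g2}) and substitute $w=W(t)$, using (\ref{eq:first}). This gives
$$
z=\frac1{Q(s)}\left(e^{\Psi(s,0)}+\int_0^s\Psi_2(w,s-w)e^{\Psi(w,s-w)}\dd w\right)=\frac{Q'(s)}{Q(s)} .
$$
So (\ref{eq:R}) holds for all small $s>0$, and hence near zero. For the switching profile, $e^{\Psi(p,q)}=F(p)F(q)$, which gives (\ref{eq:Q}).

\section{Proof of Theorem~\ref{th:compare}}\label{app:compare}

\subsection{The Inequality at Each Order}

Let $\cal C$ be the set of nonnegative continuous functions on $[0,1]$ that are symmetric about $1/2$ and nondecreasing on $[0,1/2]$. It is closed under products. Chebyshev's inequality for similarly ordered functions gives $\int f_1f_2\geq\int f_1\int f_2$ for $f_1,f_2\in\cal C$.

Let $b_\tau$ be the product, over the odd vertices of $\tau$, of $\beta\E\{M^d\}/(d+1)$, where $d$ is the degree of the vertex. These degrees are the block sizes of the corresponding partition, so $\bar\mu_m=\sum_{|\tau|=m}b_\tau$. We show by induction that $t_\tau\in\cal C$ and $\int t_\tau\geq b_\tau$.

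The one-vertex tree has $t_\tau=b_\tau=1$. If the root has several children, then $t_\tau$ and $b_\tau$ are products over the branches, and Chebyshev's inequality applies. Suppose that the root has one child, below which hang $r\geq0$ subtrees with functions $t_1,\dots,t_r\in\cal C$. Then $t_\tau=\alpha\E\{M^{r+1}\}\Lambda$, where
$$
\Lambda(x)=\int_x^1\prod_{i=1}^r\Bigl(\int_0^ut_i\Bigr)\dd u+\int_0^x\prod_{i=1}^r\Bigl(\int_u^1t_i\Bigr)\dd u .
$$
This function is symmetric, and $\Lambda'(x)=\prod_i\int_x^1t_i-\prod_i\int_0^xt_i\geq0$ for $x\leq1/2$. Thus $\Lambda\in\cal C$.

For $t_0\in\cal C$, consider
$$
\int_0^1t_0\Lambda=\int_0^1\left[\prod_{i=0}^r\int_0^ut_i+\prod_{i=0}^r\int_u^1t_i\right]\dd u .
$$
By Chebyshev's inequality, this quantity does not increase when $t_0$ is replaced by its mean. It is symmetric in $t_0,\dots,t_r$, so we may make the same replacement in each argument in turn. With $t_0=1$ we get $\int\Lambda\geq\frac2{r+2}\prod_{i=1}^r\int t_i$, which completes the induction.

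An odd vertex of degree one contributes the constant factor $\alpha\E\{M\}$. If $m\leq3$, at most one odd vertex has larger degree, and therefore $\int t_\tau=b_\tau$. If $m\geq4$, take the tree whose root carries two paths of length two and $m-4$ leaves. Its function $t_\tau$ is a positive multiple of $(\frac12+x-x^2)^2$, and the inequality is strict because $\frac12+x-x^2$ is not constant.

\subsection{The Exponential Gap}

Let $\lambda_+$ and $\bar\lambda_+$ be the right endpoints of the two supports. They are the limits of $\mu_m^{1/m}$ and $\bar\mu_m^{1/m}$, so we must show that $\lambda_+>\bar\lambda_+$. The series $\bar R$ has nonnegative coefficients. Hence (\ref{eq:lagrange}) gives $\bar\mu_m\leq s^{-m}(1+s\bar R(s))^{m+1}$, and
\begin{equation}\label{eq:edge}
\bar\lambda_+\leq1/s+\bar R(s),\qquad0<s<1/L .
\end{equation}

The function $G$ maps $(\lambda_+,\infty)$ onto an interval $(0,s_*)$. Its inverse is real-analytic, and equals $Q'/Q$ on $(0,\min(s_*,1/L))$. For $n\geq1$, the $n$-th Taylor coefficient of $Q(s)/s$ is at least $\alpha\E\{M^n\}/(n(n+1))$. The radius of convergence is therefore exactly $1/L$, and $1/L$ is a singular point by Pringsheim's theorem. If $s_*>1/L$, integrating the inverse of $G$ would continue $\log Q$ through this point. So $s_*\leq1/L$, and
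$$
\lambda_+=\lim_{s\uparrow s_*}Q'(s)/Q(s).
$$
In particular, $\E\{e^{\psi(s,U)}\}=Q(s)/s$ stays bounded as $s\uparrow s_*$.

Let $U'$ be an independent copy of $U$. By (\ref{eq:jensen}),
$$
\frac{Q'(s)}{Q(s)}-\frac1s-\bar R(s)=\frac{\E\bigl\{(e^{\psi(s,U)}-e^{\psi(s,U')})(\partial_s\psi(s,U)-\partial_s\psi(s,U'))\bigr\}}{2\,\E\{e^{\psi(s,U)}\}} .
$$
We have $\psi(s,u)=\alpha\sum_{n\geq1}\E\{M^n\}s^n(u^n+(1-u)^n)/n$. For $0<s\leq s_*$ and $0<u<1$, both $\psi$ and $\partial_s\psi$ are thus finite and strictly increasing in $|u-\frac12|$. By Fatou's lemma, the numerator has a positive lower limit as $s\uparrow s_*$. Together with (\ref{eq:edge}), this proves $\lambda_+>\bar\lambda_+$.

\section{Proof of Theorem~\ref{th:equal}}\label{app:equal}

\subsection{A Criterion}

This subsection applies to every bounded $M$. The function
$$
Q(s)/s=\int_0^1F(su)F(s(1-u))\dd u
$$
is analytic on $\mathbb C\setminus[1/L,\infty)$ and positive on $(-\infty,1/L)$. If it has no zeros in $\Cp$, let $\Theta(s)$ be its continuous argument there, normalized to vanish at the origin. Put $\vartheta(x)=\lim_{\epsilon\downarrow0}\Theta(x+\ii\epsilon)$ wherever the limit exists.

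\begin{lemma}\label{lem:crit}
(a) If $\mu$ is freely infinitely divisible, then $Q$ has no zeros in $\Cp$ and $\vartheta$ is nondecreasing on its domain.

(b) Suppose that $Q$ has no zeros in $\Cp$, that $\Theta$ is bounded, and that $\vartheta$ agrees almost everywhere with a nondecreasing function. Then (\ref{eq:sync}) holds, with $\rho$ the image of $\mathrm d\vartheta/\pi$ under $x\mapsto1/x$.
\end{lemma}
\begin{IEEEproof}
In case (a), the identity $Q(s)/s=\exp\int_0^sR$ continues to $\Cp$. Hence there are no zeros, and $\partial_x\Theta(x+\ii\epsilon)=\im R(x+\ii\epsilon)\geq0$.

In case (b), $\mathrm d\vartheta$ is a finite measure on $[1/L,\infty)$. The functions $\log(Q(s)/s)$ and $-\pi^{-1}\int\log(1-s/x)\dd\vartheta(x)$ are analytic in $\Cp$ and vanish at the origin. Their imaginary parts are bounded and have the same boundary values almost everywhere. So the two functions coincide, and differentiation gives (\ref{eq:sync}).
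\end{IEEEproof}

Now let $M=1$. The implications 2)$\Rightarrow$3)$\Rightarrow$4) were noted in Section~II. The law of $P$ is unique because $\E\{P^n\}=\kappa_n/\beta$. For the two remaining implications we use (\ref{eq:Y}), in which $r=s/(2-s)$ is an automorphism of $\Cp$. The function $Y$ is positive on $(0,1)$, maps the positive imaginary axis into itself, and satisfies $Y(-\bar r)=-\overline{Y(r)}$. If $\alpha>1/2$, then
\begin{equation}\label{eq:Yinf}
Y(r)\to\ii\int_0^\infty(1+u^2)^{-\alpha}\dd u\qquad\text{as }r\to\infty\text{ in the closed upper half-plane.}
\end{equation}

\subsection{Proof That 1) Implies 2)}

Let $X$ have the beta law with parameters $\alpha$ and $\frac32-\alpha$, with $X=1$ when $\alpha=\frac32$. Comparison of Taylor coefficients gives Euler's formula
$$
Y(r)=\E\{r(1-Xr^2)^{-1/2}\}.
$$
For $r$ in the open first quadrant, the quantity being averaged equals $(r^{-2}-X)^{-1/2}$, which lies in that quadrant. By symmetry, $Y$ maps $\Cp$ into $\Cp$. Thus $Q$ has no zeros in $\Cp$, and
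\begin{equation}\label{eq:Theta}
\Theta(s)=(1-2\alpha)\arg(1-s/2)+\arg Y(r)-\arg s
\end{equation}
is bounded.

For real $r>1$ we have $Y'(r)=e^{\ii\pi\alpha}(r^2-1)^{-\alpha}$. Hence $c_\alpha=\im(e^{\ii\pi\alpha}\overline{Y(r)})$ does not depend on $r$. For $\alpha<1$, letting $r\downarrow1$ gives
$$
c_\alpha=Y(1)\sin\pi\alpha=\frac{\pi^{3/2}}{2\,\Gamma(\alpha)\,\Gamma(\frac32-\alpha)} .
$$
The last expression is valid for all $\alpha>0$, because $Y(r)$ is an integral along a path avoiding $\pm1$ and is therefore analytic in $\alpha$. For $\alpha<\frac32$ we have $c_\alpha>0$, so $Y(r)\neq0$. For $\alpha=\frac32$ we have $Y(r)=\ii r/\sqrt{r^2-1}\neq0$. In both cases $\varphi(r)=\arg Y(r)\in[0,\pi/2]$ satisfies
\begin{equation}\label{eq:phi}
\varphi'(r)=\frac{c_\alpha\,(r^2-1)^{-\alpha}}{|Y(r)|^2}\geq0,\qquad r>1 .
\end{equation}

As $r\downarrow1$, $Y(r)$ has a positive limit if $\alpha<1$, and diverges in the direction $e^{\ii\pi(\alpha-1)}$ otherwise. As $r\to\infty$, it diverges in the direction $e^{\ii\pi\alpha}$ if $\alpha\leq\frac12$, and obeys (\ref{eq:Yinf}) otherwise. So
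$$
\varphi(1+)=\pi(\alpha-1)^+,\qquad\varphi(\infty)=\pi\min(\alpha,\tfrac12).
$$
From (\ref{eq:Theta}),
$$
\vartheta(x)=\begin{cases}0,&x<1,\\ \varphi\bigl(x/(2-x)\bigr),&1<x<2,\\ 2\pi\alpha-\varphi\bigl(x/(x-2)\bigr),&x>2.\end{cases}
$$
This function is nondecreasing on each of the three intervals. It jumps by $\pi(\alpha-1)^+$ at $x=1$ and by $\pi(2\alpha-1)^+$ at $x=2$.

Lemma~\ref{lem:crit}(b) now gives a measure $\rho$ on $(0,1]$ of mass $\beta-(\alpha-1)^+$. Adding the mass $(\alpha-1)^+$ at zero does not change (\ref{eq:sync}), and division by $\beta$ then gives the law of $P$. Its atoms are (\ref{eq:atoms}). With $t=1/x$, we have $x/|2-x|=1/y$ and $|\mathrm d(1/y)/\mathrm dt|=2/y^2$. The density is therefore $2\varphi'(1/y)/(\pi\beta y^2)$, which is (\ref{eq:density}) by (\ref{eq:phi}).

\subsection{Proof That 4) Implies 1)}

Suppose that $\alpha>\frac32$ and that $\mu$ is freely infinitely divisible. By Lemma~\ref{lem:crit}(a), $Y$ has no zeros in $\Cp$. It thus has a continuous argument, equal to $\pi/2$ on the imaginary axis and with boundary value zero on $(0,1)$. Equation (\ref{eq:Theta}) holds with this branch.

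Near $r=1$, we have $Y(r)\sim2^{-\alpha}(1-r)^{1-\alpha}/(\alpha-1)$. Following a small semicircle above $r=1$ gives $\vartheta(1+)=\pi(\alpha-1)$. Following a large quarter circle from the imaginary axis, and using (\ref{eq:Yinf}), gives $\vartheta(2-)=\pi/2$. Thus $\vartheta(1+)>\vartheta(2-)$, contrary to Lemma~\ref{lem:crit}(a).

\section{Proof of Theorem~\ref{th:unequal}}\label{app:unequal}

By scaling, assume $L=1$, and put $a=1/M\geq1$. On the real axis, $F$ and $Q$ denote boundary values from $\Cp$. Then
$$
F(w)=|F(w)|e^{\ii\theta(w)},\qquad\theta(w)=\pi\alpha\Pr\{a<w\}.
$$

\subsection{Proof of Part 1)}

Here $\alpha\leq\frac12$ and $1\leq a\leq2$. It suffices to treat the case in which $a$ has a smooth density with compact support in $(1,2)$. Indeed, such laws are weakly dense, $R$ depends continuously on the law of $a$ near the origin, and the measures on $[0,1]$ of mass at most $\beta$ form a weakly compact set.

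Under this assumption, $F$ and $Q$ are smooth up to the real axis and $F$ does not vanish. Also $F(w)=O(|w|^{-\alpha})$ and $F'(w)=O(|w|^{-1-\alpha})$ at infinity. In $\Cp$ we have $0<\arg F<\pi\alpha$. Hence $Q(s)/s$ lies in the convex sector $0<\arg<2\pi\alpha$. So $Q$ has no zeros in $\Cp$, and $0<\Theta<\pi\beta$.

Fix $x>1$, and put $c=x/2$. For $y\geq0$ define
$$
\theta_\pm(y)=\theta(c\pm y),\qquad\omega(y)=|F(c+y)F(c-y)|,
$$
so that $Q(x)=2\int_0^c\omega\,e^{\ii(\theta_++\theta_-)}\dd y$. Every sum $\theta_+(y)+\theta_-(y')$ lies in $[\theta(c),\theta(c)+\pi\alpha]$, an interval of length at most $\pi/2$. Therefore $Q(x)\neq0$, and $\gamma:=\vartheta(x)$ lies in the same interval. With $\xi=\theta_++\theta_--\gamma$, we obtain
\begin{equation}\label{eq:two}
|\theta_+(y)+\theta_-(y')-\gamma|\leq\frac\pi2\quad(y,y'\geq0),\qquad\int_0^c\omega\sin\xi\dd y=0 .
\end{equation}
The function $\vartheta$ is smooth and vanishes for $x\leq1$. By Lemma~\ref{lem:crit}(b), it remains to prove
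\begin{equation}\label{eq:goal}
\im\bigl(e^{-\ii\gamma}Q'(x)\bigr)\geq0
\end{equation}
for $1<x<2$ and for $x>2$. The bound on the load then follows from $\Theta<\pi\beta$.

\textit{Step 1: the range $1<x<2$.} Here $c<1$, so $F$ and $F'$ are positive on $(-\infty,c]$, and $0\leq\gamma\leq\theta(x)\leq\pi/2$. Differentiating $Q(x)=2\int_{x/2}^xF(u)F(x-u)\dd u$ gives $Q'(x)=2F(x)+\Delta$, where
$$
\Delta=2\int_0^cF(c+y)F'(c-y)\dd y-F(c)^2 .
$$
The integrand lies in the closed first quadrant for all $y\geq0$. Rotating the half-line of integration onto the positive imaginary axis, we find
$$
2\re\int_0^\infty F(c+y)F'(c-y)\dd y=-\int_0^\infty\frac{\mathrm d}{\mathrm dt}|F(c+\ii t)|^2\dd t=F(c)^2 .
$$
Hence $\re\Delta\leq0\leq\im\Delta$. Both $e^{-\ii\gamma}\Delta$ and $e^{-\ii\gamma}F(x)$ thus have nonnegative imaginary part, which proves (\ref{eq:goal}) in this range.

\textit{Step 2: two formulas for $Q'$ when $x>2$.} For each value of $a$, put $r=c-a$, so that $|r|<c$, and define
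$$
D_\pm=\int_c^\infty\frac{\omega(y)}{y\pm r}\dd y>0,\qquad J=\int_{-\infty}^\infty\frac{F(w)F(x-w)}{a-w-\ii0}\dd w .
$$
Let $J_0$ be the part of the last integral over $[0,x]$. For $y\geq c$ we have $\theta_+=\pi\alpha$ and $\theta_-=0$, so
$$
J_0=J+e^{\ii\pi\alpha}(D_+-D_-).
$$
In the same range $-\omega'/\omega=\alpha\E\{(y+r)^{-1}+(y-r)^{-1}\}$. Integrating $-\omega'$ from $c$ to infinity gives
$$
F(x)=\alpha e^{\ii\pi\alpha}\,\E\{D_++D_-\}.
$$
Now use $F'(w)=\alpha F(w)\E\{(a-w-\ii0)^{-1}\}$. The expectation may be exchanged with the singular integral, since $F$ and the density of $a$ are smooth. Differentiating (\ref{eq:Q}) directly, and again after the substitution $w=xu$, gives
$$
Q'(x)=F(x)+\alpha\E\{J_0\},\qquad xQ'(x)=(1-2\alpha)Q(x)+2\alpha\E\{aJ_0\}.
$$
Combining the last three displays, we obtain
\begin{align}
Q'(x)&=\alpha\,\E\{J+2e^{\ii\pi\alpha}D_+\},\label{eq:id1}\\
(x-2)Q'(x)&=(1-2\alpha)Q(x)+2\alpha\,\E\bigl\{(a-1)(J-2e^{\ii\pi\alpha}D_-)-(2-a)e^{\ii\pi\alpha}(D_++D_-)\bigr\}.\label{eq:id2}
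\end{align}
Put $\nu=\sin(\pi\alpha-\gamma)$, which is the value of $\sin\xi$ on $[c,\infty)$. We shall prove, for each $a$, that
\begin{equation}\label{eq:key}
\tfrac12\im(e^{-\ii\gamma}J)\geq-D_+\,\nu^+-D_-\,(-\nu)^+ .
\end{equation}
If $\nu\geq0$, then (\ref{eq:goal}) follows from (\ref{eq:key}) and (\ref{eq:id1}). If $\nu<0$, it follows from (\ref{eq:key}) and (\ref{eq:id2}), because $e^{-\ii\gamma}Q(x)$ is real and $1\leq a\leq2$.

\textit{Step 3: removal of the singularity.}\footnote{This step was suggested by the half-plane arguments in the proof of the P\'olya--Schoenberg conjecture by Ruscheweyh and Sheil-Small \cite{rss}. No result of that paper is used.} The function $F(w)F(x-w)/(a-w)$ is analytic for $w\in\Cp$ and is $O(|w|^{-1-2\alpha})$ at infinity. Its second factor has boundary value $\overline{F(x-w)}$, since $x-w$ approaches the real axis from below. Cauchy's theorem gives
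$$
\int_{-\infty}^\infty\frac{F(w)\overline{F(x-w)}}{a-w-\ii0}\dd w=0 .
$$
Let $\phi=\theta(x-a)=\theta(c+r)$, and subtract $e^{2\ii\phi}$ times this integral from $J$. The numerator then vanishes at $w=a$, and
$$
J=2\ii e^{\ii\phi}\int_{-\infty}^\infty F(w)\,|F(x-w)|\,\frac{\sin(\theta(x-w)-\phi)}{a-w}\dd w .
$$
Writing $w=c\pm y$, we get $\frac12\im(e^{-\ii\gamma}J)=I_++I_-$, where
$$
I_+=\int_0^\infty\omega\cos(\phi+\theta_+-\gamma)\,\frac{\sin(\phi-\theta_-)}{y+r}\dd y,\qquad
I_-=\int_0^\infty\omega\cos(\phi+\theta_--\gamma)\,\frac{\sin(\theta_+-\phi)}{y-r}\dd y .
$$
Both quotients are nonnegative, because $\theta$ is nondecreasing with values in $[0,\pi/2]$.

\textit{Step 4: proof of (\ref{eq:key}).} We first show that $I_+\geq-D_+\nu^+$. The function $\zeta=\phi+\theta_+-\gamma$ is nondecreasing, is constant on $[c,\infty)$, and varies by at most $\pi/2$. If $r\leq0$, then $\phi=\theta_-(-r)$, and (\ref{eq:two}) gives $|\zeta|\leq\pi/2$. If $r>0$, then $\phi\geq\theta_-(0)$, and (\ref{eq:two}) gives $\zeta\geq-\pi/2$. Hence $I_+\geq0$ unless $r>0$ and $\zeta(c)>\pi/2$.

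In that remaining case, $0<\zeta\leq\pi$ everywhere. The function $\delta=\phi-\theta_-$ takes values in $[0,\pi/2]$, and $\zeta-\delta=\xi$. Therefore
\begin{equation}\label{eq:trig}
\cos\zeta\sin\delta=\sin\zeta\cos\delta-\sin\xi\geq-\sin\xi .
\end{equation}
Choose $y_0\in[0,c]$ such that $\cos\zeta\geq0$ on $[0,y_0)$ and $\cos\zeta\leq0$ on $(y_0,\infty)$. Since $1/(y+r)$ is decreasing, (\ref{eq:trig}) and (\ref{eq:two}) give
$$
\int_0^c\frac{\omega\cos\zeta\sin\delta}{y+r}\dd y\geq\frac1{y_0+r}\int_0^c\omega\cos\zeta\sin\delta\dd y\geq-\frac1{y_0+r}\int_0^c\omega\sin\xi\dd y=0 .
$$
By (\ref{eq:trig}), the integral over $[c,\infty)$ is at least $-D_+\nu$. This proves $I_+\geq-D_+\nu^+$.

For $I_-$, take $\zeta=\gamma-\phi-\theta_-$ and $\delta=\theta_+-\phi$. Again $\zeta$ is nondecreasing, is constant on $[c,\infty)$, and varies by at most $\pi/2$. By (\ref{eq:two}), $I_-\geq0$ unless $r<0$ and $\zeta(c)>\pi/2$. In that case $0<\zeta\leq\pi$, $0\leq\delta\leq\pi/2$ and $\zeta-\delta=-\xi$. The preceding computation, with $r$ and $\xi$ replaced by $-r$ and $-\xi$, gives $I_-\geq D_-\nu$. Thus $I_-\geq-D_-(-\nu)^+$ in all cases. This proves (\ref{eq:key}) and Part 1).

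\subsection{Proof of Part 2)}

Here $F(w)=(1-w)^{-\alpha_1}(1-w/b)^{-\alpha_2}$, with $b>2$ and $\alpha_1,\alpha_2\in(0,1)$. The singularities are integrable, and $Q$ is continuous up to the interval $(2,b)$. On that interval,
$$
q(x):=\tfrac12e^{-\ii\pi\alpha_1}Q(x)=\int_0^{x/2}F(w)\,|F(x-w)|\dd w .
$$
The part of the integral over $[\frac12,\frac x2]$ is continuously differentiable on $(2,b]$. Its imaginary part is positive there, since $\theta=\pi\alpha_1$ on $(1,x/2)$. The part over $[0,\frac12]$ is real and equals $\int_{x-1/2}^x|F(u)|F(x-u)\dd u$. As $x\uparrow b$ it stays bounded, while its derivative is $|F(x)|+O(1)\to+\infty$. Consequently
$$
\im(q'\bar q)=(\im q)'\re q-(\re q)'\im q\to-\infty\qquad\text{as }x\uparrow b .
$$
The argument of $Q$ is thus strictly decreasing just to the left of $b$. By Lemma~\ref{lem:crit}(a), $\mu$ is not freely infinitely divisible.

\subsection{Proof of Part 3)}

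Now $a\leq b$ for some finite $b$, and the hypothesis on $\beta$ gives $\alpha>1$ and $\cos\pi\alpha>0$. Let $\hat F(w)=\exp(-\alpha\E\{\log(w/a-1)\})$. This function is analytic for $\re w>b$, and $F=e^{\ii\pi\alpha}\hat F$ in the upper part of that half-plane. For $s\in\Cp$ with $\re s>2b$,
$$
Q(s)=2e^{\ii\pi\alpha}\int_0^{s/2}F(w)\hat F(s-w)\dd w .
$$
The integrand is analytic for $\im w>0$, $\re w\leq\re s/2$, and across the negative axis. It is $O(|w|^{-2\alpha})$ at infinity. We may therefore replace the path by the negative axis, followed by the vertical half-line descending to $s/2$. Letting $s\to x>2b$ gives
$$
Q(x)=-2e^{\ii\pi\alpha}\bigl(u_1(x)+\ii e^{\ii\pi\alpha}u_2(x)\bigr),
$$
where
$$
u_1(x)=\int_0^\infty F(-t)\hat F(x+t)\dd t,\qquad u_2(x)=\int_0^\infty|\hat F(x/2+\ii t)|^2\dd t .
$$
Both functions are positive. For large $x$, $u_1(x)$ is at least a positive multiple of $x^{-\alpha}$, while $u_2(x)=O(x^{1-2\alpha})$. Hence $u_2/u_1\to0$. Up to a constant, the argument of $Q(x)$ for large $x$ is $\arg(1+\ii e^{\ii\pi\alpha}u_2/u_1)$. This is positive, because $\cos\pi\alpha>0$, and it tends to zero. So it cannot be nondecreasing, and Lemma~\ref{lem:crit}(a) completes the proof.

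\section{Proof of Theorem~\ref{th:sinr}}\label{app:sinr}

By Theorem~\ref{th:R}, $Q'(G(z))=zQ(G(z))$ for large $|z|$. On the negative axis, $G$ is analytic and negative, and $Q$ is analytic. The identity therefore holds for all $z<0$. At $z=-\sigma^2$ we have $G=-\eta$. Since $h(u)=-Q(-u)$, we get $h'(\eta)=\sigma^2h(\eta)$.

As a function of $\sigma^2$, $\eta$ is continuous and decreases strictly to zero. Every $u\in(0,\eta)$ thus corresponds to a larger noise variance, so $h'(u)/h(u)>\sigma^2$. Hence $\eta$ is the smallest positive root.

Finally, $\cal I$ and $\sigma^2\eta-1-\log(\sigma^2h(\eta))$ both have derivative $\eta-1/\sigma^2$ with respect to $\sigma^2$. Both tend to zero as $\sigma^2\to\infty$, because $\sigma^2\eta\to1$ and $h(\eta)\sim\eta$. They are therefore equal.

\end{document}
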